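# Weak Minty Variational Inequalities in $\ell_\infty$: Doubly Exponential Dimension-Free Complexity under High-Order Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of oracle queries needed to find a point with $\|F(z)\|_1\le\epsilon$ when $F$ satisfies the weak Minty (weak-MVI) condition and distances are measured in $\ell_\infty$. The dimension-independent $\ell_p$ rates of Diakonikolas et al. (2021) and Vyas and Bullins (2026) do not reach this geometry. Suppose that $F$ is smooth of each order $1,\dots,s$, where $s\ge2$, with constants $L,L/D,\dots,L/D^{s-1}$. Suppose also that the original, quadratic weak-MVI condition holds with fixed $\rho L<1/4$ at a zero within distance $D$ of the starting point. With $\kappa=LD/\epsilon$, we give a deterministic method that uses only $F$ and its Jacobian and makes $\exp\exp(O(\kappa^{2/(s-1)}\log\kappa))$ queries in every dimension. We then show that in high dimension $\exp\exp(\Omega(\kappa^{1/s}))$ queries are necessary, even for $\rho=0$ and for randomized methods that see all derivatives. For each fixed $s\ge2$, the dimension-free complexity is therefore doubly exponential in a power of $\kappa$; the exact power is left open. The main tool is a nonlinear counterpart of Grothendieck's factorization theorem for smooth maps from $\ell_\infty$ to $\ell_1$.

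## 1 Introduction

Equilibrium and min-max problems are commonly posed as variational inequalities. Without constraints, the task is to find a near-zero of an operator $F:\mathbb R^d\to\mathbb R^d$. This is intractable for general Lipschitz operators (Hirsch et al., 1989), so some structure is required. The Minty condition asks for a point $z^*$ with
$$\langle F(z),z-z^*\rangle\ge0\qquad\forall z\in\mathbb R^d,$$
and the weak-MVI condition of Diakonikolas et al. (2021) allows a violation controlled by a parameter $\rho$.

Diakonikolas et al. obtained a dimension-independent Euclidean rate for $\rho<1/(4L)$. For $2<p<\infty$ they obtained the rate $O(\epsilon^{-p})$ in $\ell_p$ geometry, with $\rho=0$. Vyas and Bullins (2026) asked whether high-order smoothness can overcome the obstacles of non-Euclidean geometry. Their $s$th-order method allows $\rho>0$ and has rate $O(\epsilon^{-p/s})$, provided that $2\le p\le s+1$.

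Neither bound says anything at $p=\infty$, the natural geometry when each of many variables has its own bounded range. Both analyses use a uniformly convex potential, and the cube has none with dimension-independent constants (see Sidford and Tian, 2018, for the strongly convex case). It is thus unclear what high-order smoothness can achieve in $\ell_\infty$.

We show that a Lipschitz Jacobian already gives a dimension-independent, doubly exponential bound, and that no fixed order of smoothness removes either exponential.

### 1.1 Our Contributions

Write $\kappa=LD/\epsilon$, with $L$ and $D$ as in Assumptions 1 and 2 below.

**Upper bound.** Let $F$ be smooth of orders $1,\dots,s$, with $s\ge2$, and satisfy the quadratic weak-MVI condition with fixed $\rho L<1/4$. Our method finds an $\epsilon$-stationary point with $\exp\exp(O(\kappa^{2/(s-1)}\log\kappa))$ queries to $F$ and $\nabla F$, in every dimension (Theorem 3.3). The range of $\rho$ is the one that Diakonikolas et al. obtained for $p=2$.

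**Lower bound.** On the same class, with $\rho=0$ and in high dimension, every randomized method with a local oracle needs $\exp\exp(\Omega(\kappa^{1/s}))$ queries (Theorem 4.1). For comparison, we also record that Lipschitz continuity of $F$ alone admits no bound with a fixed number of exponentials (Proposition 4.2).

**Smooth maps on $\ell_\infty$.** A bounded random perturbation that rarely touches any given coordinate has little effect on a map $\ell_\infty\to\ell_1$ that is Lipschitz and has a Lipschitz Jacobian (Theorem 3.1). The estimate is independent of the dimension.

Our hypotheses differ from those of the main theorem of Vyas and Bullins in two ways. We bound all orders up to $s$, and we use the exponent $2$ in the weak-MVI condition in place of $(s+1)/s$.

### 1.2 Additional Related Works

Lin and Jordan (2024) give Euclidean high-order methods under the Minty condition. For Euclidean monotone problems, H. Zhang et al. (2026) and X. Zhang et al. (2026) recently determined the optimal high-order exponent. Anagnostides et al. (2025) use extragradient steps as cutting planes and obtain complexity polynomial in $d$ and $\log(1/\epsilon)$ under the Minty condition. Our cuts are of the same kind. For smooth convex minimization over the cube, the dimension-free complexity is essentially $1/\epsilon$ (Guzmán and Nemirovski, 2015).

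Several ideas below have earlier sources. Wells (1969) and Hájek (1998) discovered the rigidity of smooth functions on $c_0$, and Lemma A.2 is a quantitative, vector-valued form of Hájek's weak sequential continuity theorem. The hybrid points in Lemma 3.5 recall the intersecting certificates of Nisan (1991). The lower bounds use the zero-chain method (Carmon et al., 2020). Proposition 4.2 adapts a recursion from differential privacy (Beimel et al., 2013; Cohen et al., 2023).

## 2 Preliminaries

Points are measured in $\|\cdot\|_\infty$ and operator values in $\|\cdot\|_1$. Absolute values, signs, products and inequalities of vectors are taken coordinatewise. For a probability vector $\mu$, let $\|y\|_\mu^2=\sum_i\mu_iy_i^2$. The positive constants $C_s,c_s$ depend only on $s$ and may change from line to line.

**Definition 2.1 (Stationary points).** A point $z$ is $\epsilon$-stationary if $\|F(z)\|_1\le\epsilon$.

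**Assumption 1 (Weak-MVI).** There is $z^*$ with $\|z^*\|_\infty\le D$ and $F(z^*)=0$ such that
$$\langle F(z),z-z^*\rangle\ge-\frac\rho2\|F(z)\|_1^2\qquad\forall z\in\mathbb R^d.$$

Let $\mathcal T_k(\cdot\,;z)$ be the Taylor polynomial of $F$ of degree $k$ at $z$.

**Assumption 2 (Smoothness up to order $s$).** The operator $F$ is $s-1$ times differentiable, and for $k=1,\dots,s$ and all $z,h$,
$$\|F(z+h)-\mathcal T_{k-1}(z+h;z)\|_1\le\frac{LD^{1-k}}{k!}\|h\|_\infty^k.$$

Replacing $F(z)$ by $F(Dz)/(LD)$ turns $\rho$ into $\rho L$ and $\epsilon$ into $1/\kappa$. **In all proofs we take $L=D=1$.**

**Definition 2.2 (Local oracle).** An oracle is local if its answer at $z$ depends only on the restriction of $F$ to an arbitrarily small neighborhood of $z$. It may return all derivatives of $F$ at $z$.

We use two known results.

**Lemma 2.3 (Grothendieck; see Pisier, 2012, Section 2).** If a matrix $A$ satisfies $\|Ah\|_1\le\|h\|_\infty$ for all $h$, there is a probability vector $\mu[A]$ with $\|Ah\|_1\le2\|h\|_{\mu[A]}$ for all $h$.

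**Lemma 2.4 (Hypercontractivity; see O'Donnell, 2014, Section 10.1).** Let $\xi$ have independent Bernoulli$(t)$ coordinates, with $t\in[1/4,3/4]$. Every real polynomial $P$ of degree at most $s$ satisfies $(\mathbb EP(\xi)^2)^{1/2}\le C_s\mathbb E|P(\xi)|$.

## 3 Upper Bound in $\ell_\infty$-Geometry

### 3.1 Sparse Perturbations

We begin with the property of smooth maps that takes the place of a uniformly convex potential. For integers $r\ge2$, put $\alpha(r)=r^{-4s(r+1)}$.

**Theorem 3.1.** For $s\ge2$ there is a constant $A_s$ with the following property. Let $F$ satisfy Assumption 2 with $L=D=1$, and fix $z$. If a random vector $h$ satisfies $\|h\|_\infty\le2$ and $\Pr[h_i\ne0]\le\alpha(r)$ for every $i$, then
$$\mathbb E\|F(z+h)-F(z)\|_1\le A_sr^{1-s}.$$
The coordinates of $h$ may be arbitrarily dependent.

*Proof (Sketch).* We first treat many perturbations with bounded overlap. For the general case, we draw independent copies of $h$ and delete the coordinates at which too many copies overlap. The deleted part is again a sparse perturbation, with a much smaller probability per coordinate, and the resulting recursion converges. The full proof is in Appendix A.1.

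**Corollary 3.2.** Under the same hypotheses on $F$, for each $z$ and $r$ there is a probability vector $\mu$ such that $\|F(z+h)-F(z)\|_1\le A_sr^{1-s}$ whenever $\|h\|_\infty\le2$ and $\mu(\operatorname{supp}h)\le\alpha(r)$.

*Proof.* Consider the supports of the vectors $h$ with $\|h\|_\infty\le2$ that violate the inequality. By Theorem 3.1, every distribution on these supports covers some coordinate with probability greater than $\alpha(r)$. The minimax theorem gives a $\mu$ under which each of them has mass greater than $\alpha(r)$. ∎

Thus one measure controls the finite increments of $F$ at $z$, as it does for a linear map in Lemma 2.3.

### 3.2 Weak-MVI

Table 1 compares our bounds with earlier ones.

| | Geometry | Weak-MVI parameter | Queries |
|---|---|---|---|
| Diakonikolas et al. (2021) | $2<p<\infty$ | $\rho=0$ | $O(\epsilon^{-p})$ |
| Vyas and Bullins (2026) | $2\le p\le s+1$ | small $\rho>0$, exponent $\frac{s+1}s$ | $O(\epsilon^{-p/s})$ |
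| **Theorem 3.3** | $p=\infty$ | fixed $\rho L<\frac14$, exponent $2$ | $\exp\exp O(\kappa^{2/(s-1)}\log\kappa)$ |
| **Theorem 4.1** | $p=\infty$ | $\rho=0$ | $\exp\exp\Omega(\kappa^{1/s})$ |

*Table 1: Dimension-free bounds. The last two rows use Assumption 2 with fixed $s\ge2$.*

Each query gives a halfspace containing $z^*$. Our method chooses iterates in the intersection of these halfspaces, and it backtracks until later iterates nearly agree on the coordinates that carried earlier answers. We show that smoothness then forces an answer to nearly repeat, and that a repeated answer cuts off all remaining candidates.

Let $\gamma=1-4\rho L$. In normalized units, set
$$\delta=\frac{\gamma\epsilon^2}{1000},\qquad r=\max\Big\{2,\big\lceil(A_s/\delta)^{1/(s-1)}\big\rceil\Big\},\qquad\frac1\tau=\Big\lceil\frac2{\alpha(r)\delta}\Big\rceil,$$
$$M=\frac2{\alpha(r)\tau},\qquad T=2^{2M},\qquad R=\Big\lceil\frac{64T^3}{(\tau\delta)^2}\Big\rceil.$$
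Then $M$ is an integer and $M\tau^2\le\delta$.

The iterates $y_0,\dots,y_{T-1}$ lie in $[-1,1]^d$. For an index $c$, let $I_j(c)$ be the dyadic interval of length $2^j$ containing $c$. Its sibling $\bar I_j(c)$ is the other half of $I_{j+1}(c)$. For an interval $J$, the *moving coordinates* are
$$Z(J)=\Big\{i:\max_{n\in J}y_{n,i}-\min_{n\in J}y_{n,i}>\delta\Big\}.$$
The *damped iterates* are
$$y_c^j=\Big(1-\tau\sum_{l<j:\ \bar I_l(c)\text{ lies right of }c}\mathbf 1_{Z(\bar I_l(c))}\Big)_+\,y_c.\tag{3.1}$$
Thus $y_c^0=y_c$, and $y_c^j$ depends only on the iterates indexed by $I_j(c)$. Finally, the extragradient shifts are
$$v_n=\tfrac13\|F(y_n)\|_1\operatorname{sign}F(y_n),\qquad\mathcal S_n=\{0,v_0,\dots,v_n\}.$$

> **Algorithm 1: $\ell_\infty$-SEG (stabilized extragradient)**
>
> **Initialize** the global set $\mathcal C=[-1,1]^d$ and run Grow$(\{0,\dots,T-1\},\mathbb R^d)$. As soon as a queried point is $\epsilon$-stationary, stop and output it.
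>
> **Grow**$(J,W)$, for a dyadic interval $J$ and a convex set $W$:
>
> 1. If $J=\{n\}$, do the following.
>    - If $W\cap\mathcal C=\emptyset$, return *fail*.
>    - Choose $y_n\in W\cap\mathcal C$, overwriting any previous value, and query $F(y_n)$.
>    - For each $v\in\mathcal S_n$, query $q=y_n-v$ and intersect $\mathcal C$ with $\{y:\langle F(q),q-y\rangle\ge-\frac\rho2\|F(q)\|_1^2\}$.
>    - Return *success* if $W\cap\mathcal C\ne\emptyset$, and *fail* otherwise.
> 2. Split $J$ into left and right halves $J^-,J^+$ of length $2^j$. If Grow$(J^-,W)$ fails, return *fail*.
> 3. For all $c\in J^-$ and $v\in\mathcal S_c$, query $\nabla F(y_c^j-v)$. Let $\mu$ be the average of all the probability vectors
> $$\mu[\nabla F(y_c^j-v)]\quad\text{and}\quad|F(y_c-v)|/\|F(y_c-v)\|_1.$$
> 4. For $e=1,\dots,R$: if Grow$(J^+,\,W\cap\{y:\|y\|_\mu^2\le e/R\})$ succeeds, return *success*.
> 5. Return *fail*.

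**Theorem 3.3.** Let $s\ge2$ and $\kappa\ge2$. Let $F$ satisfy Assumptions 1 and 2 with $0\le\rho<1/(4L)$. In every dimension, Algorithm 1 outputs an $\epsilon$-stationary point after at most
$$\exp\exp\Big(C_s(\kappa^2/\gamma)^{1/(s-1)}\ln(\kappa/\gamma)\Big)$$
queries to $F$ and $\nabla F$.

The proof uses two lemmas.

**Lemma 3.4.** If Grow$(J,W)$ fails, then $W\cap\mathcal C=\emptyset$ when it returns. Moreover, consider a call Grow$(J^+,W')$ made in step 4, and let $\nu$ be one of the vectors averaged in step 3. Any two points that each belong to $W'\cap\mathcal C$ at some time during this call satisfy
$$\|y-y'\|_\nu^2\le\frac{\tau^2\delta^2}{16T}.\tag{3.2}$$

The proof is in Appendix A.2.

Suppose now that the initial call succeeds. Call it *surviving*, and declare the two successful subcalls of each surviving call on a non-singleton interval to be surviving too. Every dyadic interval then has one surviving call. That call produces the final iterates in its interval, and all iterates to its left are already final when it starts.

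**Lemma 3.5.** Suppose the initial call succeeds, and consider the final iterates. Let $K$ be a dyadic interval of length $2^n$ with $M\le n\le2M$. Let $v=0$, or $v=v_a$ for some $a<\min K$. Draw $j$ uniformly from $\{n-M,\dots,n-1\}$, independently draw $c$ uniformly from $K$, and then draw $c'$ uniformly from $\bar I_j(c)$. Then
$$\mathbb E\|F(y_c-v)-F(y_{c'}-v)\|_1\le9\delta.$$

*Proof (Sketch).* Each damping step in (3.1) is almost invisible to the Jacobian queried before it, so damping barely changes $F$. It also erases every coordinate that moves in many later intervals. Two damped iterates can then be joined by perturbations to which Theorem 3.1 applies. The full proof is in Appendix A.3.

*Proof of Theorem 3.3.* Every cut contains $z^*$, so by Lemma 3.4 the initial call cannot fail. We show that it cannot succeed either. The algorithm must then stop at an $\epsilon$-stationary point.

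Suppose it succeeds. Since $F(z^*)=0$, we have $\epsilon<\|F(y_n)\|_1\le2$ and $\|F(y_n-v)\|_1\le3$ for all $v\in\mathcal S_n$.

*A repeated answer.* Draw $(j,a,b)$ as $(j,c,c')$ is drawn in Lemma 3.5, with $K=\{0,\dots,T-1\}$. Then $j\ge M$, and $\mathbb E\|F(y_a)-F(y_b)\|_1\le9\delta$. Next draw $j'$ uniformly from $\{0,\dots,M-1\}$, and $b'$ uniformly from $\bar I_{j'}(b)$.

Given $j$, $a$ and $K'=I_M(b)$, the index $b$ is uniform in $K'$. If $a<b$, which has probability $1/2$, then $a<\min K'$ and Lemma 3.5 applies to $K'$ with $v=v_a$. The event $\{a<b,\ b'<b\}$ has probability $1/4$. Hence some outcome in this event satisfies
$$\|F(y_a)-F(y_b)\|_1+\|F(y_b-v_a)-F(y_{b'}-v_a)\|_1\le4\big(9\delta+\tfrac92\delta\big)=54\delta=:\eta.$$
Write $g=F(y_a)$, $g'=F(y_b-v_a)$, $g''=F(y_{b'}-v_a)$ and $m=\|g\|_1$.

*The contradiction.* The surviving call for $\{b\}$ succeeded, so some point $y$ remained in its set $W\cap\mathcal C$ after the cuts. In particular, $y$ satisfies the cut at $y_b-v_a$. Since $\|g'-g\|_1\le m/3+\eta$ and $\rho=(1-\gamma)/4$,
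$$\begin{aligned}\langle g',y_b-y\rangle&\ge\langle g',v_a\rangle-\frac\rho2\|g'\|_1^2\\&\ge\frac m3\Big(\frac{2m}3-\eta\Big)-\frac{1-\gamma}8\Big(\frac{4m}3+\eta\Big)^2\ \ge\ \frac29\gamma\epsilon^2-\frac32\eta.\end{aligned}$$
On the other hand, $b'$ lies in the left half of $I_{j'+1}(b)$ and $b$ lies in the right half. The vector $\nu=|g''|/\|g''\|_1$ was therefore averaged in step 3 for this interval, and (3.2) applies to $y_b$ and $y$. Thus
$$\langle g',y_b-y\rangle\le2\|g'-g''\|_1+3\|y_b-y\|_\nu\le2\eta+\delta.$$
The two inequalities give $\frac29\gamma\epsilon^2\le190\delta=0.19\gamma\epsilon^2$, which is false.

*The number of queries.* The recursion has depth $2M$. Each call makes at most $R+1$ subcalls and at most $T^2$ queries of its own. Since $\ln R=O(M)$, the total is $\exp(O(M^2))$. Finally,
$$\ln M=O\big(sr\ln r+\ln(1/\delta)\big)\le C_s\delta^{-1/(s-1)}\ln(1/\delta).\qquad∎$$

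## 4 Lower Bounds in $\ell_\infty$-Geometry

Both exponentials in Theorem 3.3 are necessary.

**Theorem 4.1.** Fix $s\ge2$, and let $\kappa$ be sufficiently large in terms of $s$. There are an integer $N\ge\exp\exp(c_s\kappa^{1/s})$, a dimension $d=O(N\log N)$, and a distribution over $C^\infty$ operators satisfying Assumptions 1 and 2 with $\rho=0$, for which the following holds. Every randomized algorithm making at most $N$ queries to a local oracle fails to output an $\epsilon$-stationary point with probability at least $3/4$.

*Proof (Sketch).* We hide $z^*$ in $T-1$ blocks of random signs. The operator runs a smoothed binary search for a block that the query has not matched, and each answer reveals at most one new block. The search has depth $\log_2T$, and smoothing it costs only a factor $O(\log\log T)$ per derivative. The full proof is in Appendices B.1 and B.2.

The same reduction shows that the smoothness hypothesis of Theorem 3.3 cannot be weakened to $s=1$. Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(l+1)=2^{\operatorname{tow}(l)}$.

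**Proposition 4.2.** For $s=1$ and large $\kappa$, the conclusion of Theorem 4.1 holds, with Lipschitz operators in place of $C^\infty$ ones, for some $N\ge\operatorname{tow}(\lfloor\frac12\log_2\kappa-C\rfloor)$. Here $C$ is an absolute constant.

The proof is in Appendix B.3.

## 5 Conclusion

Under Assumptions 1 and 2, with fixed $s\ge2$ and fixed $\rho L<1/4$, the dimension-free oracle complexity $N$ in $\ell_\infty$ satisfies
$$\kappa^{1/s}\lesssim\log\log N\lesssim\kappa^{2/(s-1)}\log\kappa$$
for large $\kappa$. Passing from a Lipschitz operator to one that also has a Lipschitz Jacobian therefore lowers the complexity from non-elementary to doubly exponential. Further orders change only the inner exponent. These results concern query complexity, and Algorithm 1 is not meant for practical use.

The exact inner exponent remains open. So does the case of the weak-MVI exponent $(s+1)/s$ when only the $s$th smoothness constant is bounded.

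## References

- I. Anagnostides, G. Farina, T. Sandholm and B. H. Zhang. A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432, 2025.
- A. Beimel, K. Nissim and U. Stemmer. Private learning and sanitization: pure vs. approximate differential privacy. RANDOM, 2013.
- Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- E. Cohen, X. Lyu, J. Nelson, T. Sarlós and U. Stemmer. Õptimal differentially private learning of thresholds and quasi-concave optimization. STOC, 2023.
- J. Diakonikolas, C. Daskalakis and M. I. Jordan. Efficient methods for structured nonconvex-nonconcave min-max optimization. AISTATS, 2021.
- C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.
- P. Hájek. Smooth functions on $c_0$. *Israel J. Math.*, 1998.
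- M. Hirsch, C. Papadimitriou and S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 1989.
- T. Lin and M. I. Jordan. Perseus: a simple and optimal high-order method for variational inequalities. *Math. Program.*, 2024.
- N. Nisan. CREW PRAMs and decision trees. *SIAM J. Comput.*, 1991.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- G. Pisier. Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.*, 2012.
- A. Sidford and K. Tian. Coordinate methods for accelerating $\ell_\infty$ regression and faster approximate maximum flow. FOCS, 2018.
- A. Vyas and B. Bullins. Beyond first-order methods for $\ell_p$-structured non-monotone variational inequalities. arXiv:2603.13491, 2026.
- J. Wells. Differentiable functions on $c_0$. *Bull. Amer. Math. Soc.*, 1969.
- H. Zhang, W. Wu, C. Zhang, C. Fang, H. Li and Z. Lin. Matching higher-order oracle complexity for smooth monotone variational inequalities. arXiv:2609.13462, 2026.
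- X. Zhang, L. Chen, L. Pan, C. Liu, J. Yang and J. Zhang. Optimal high-order methods for solving monotone variational inequalities. arXiv:2609.23557, 2026.

# Appendix

## A Proofs for the Upper Bound

### A.1 On smooth maps from $\ell_\infty$ to $\ell_1$

We prove two supporting lemmas before Theorem 3.1.

**Lemma A.1.** Let $P:\mathbb R^n\to\mathbb R^d$ be a polynomial of degree at most $s$, with $P(0)=0$ and $\|P\|_1\le1$ on $\{0,1\}^n$. If $\xi$ has independent Bernoulli$(\theta)$ coordinates, then $\mathbb E_\theta\|P(\xi)\|_1\le C_s\sqrt\theta$.

*Proof.* The function $\phi_i(\theta)=\mathbb E_\theta P_i(\xi)^2$ is a polynomial of degree at most $2s$ that vanishes at $0$. On the finite-dimensional space of such polynomials, the map $\phi\mapsto\big(\int_{1/4}^{3/4}|\phi|^{1/2}\big)^2$ is continuous, homogeneous of degree one, and positive for $\phi\ne0$. By compactness, it dominates $c_s\sup_{0<\theta\le1}|\phi(\theta)|/\theta$. Together with Lemma 2.4, this gives
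$$\mathbb E_\theta|P_i|\le\phi_i(\theta)^{1/2}\le C_s\sqrt\theta\int_{1/4}^{3/4}\phi_i(t)^{1/2}dt\le C_s\sqrt\theta\int_{1/4}^{3/4}\mathbb E_t|P_i|\,dt.$$
Sum over $i$. ∎

**Lemma A.2.** Let $F$ satisfy Assumption 2 with $L=D=1$. Let $r\ge2$ and $n=n(r):=r^{2s(r+1)}$. If the vectors $h_1,\dots,h_n$ satisfy $\sum_m|h_m|\le16$ coordinatewise, then for every $z$,
$$\frac1n\sum_{m=1}^n\|F(z+h_m)-F(z)\|_1\le C_sr^{1-s}.$$

*Proof.* Put $\theta=r^{-2s}$ and $S_0=\{1,\dots,n\}$. Obtain $S_l$ from $S_{l-1}$ by keeping each element independently with probability $\theta$. Define
$$X_0=z,\qquad X_l=X_{l-1}+\frac1r\sum_{m\in S_l}h_m\qquad(l=1,\dots,r).$$

Condition on $S_1,\dots,S_{l-1}$. The step $X_l-X_{l-1}$ has norm at most $16/r$. The quantity $\mathcal T_{s-1}(X_l;X_{l-1})-F(X_{l-1})$ is a polynomial of degree less than $s$ in the indicator vector of $S_l$. It vanishes at zero, and Assumption 2 with $k=1$ and $k=s$ bounds it by $C_s$. Lemma A.1 therefore gives
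$$\mathbb E\|F(X_l)-F(X_{l-1})\|_1\le C_s\sqrt\theta+(16/r)^s\le C_sr^{-s}.$$
Summing over $l$,
$$\mathbb E\|F(X_r)-F(z)\|_1\le C_sr^{1-s}.\tag{A.1}$$

Conditionally on $m\in S_r$, the coefficient of $h_m$ in $X_r$ is $1$, and the other coefficients keep their joint law. The same argument, started at $z+h_m$ with the other $n-1$ vectors, yields
$$\mathbb E\big[\|F(X_r)-F(z+h_m)\|_1\ \big|\ m\in S_r\big]\le C_sr^{1-s}.\tag{A.2}$$

Finally, let $Y=|S_r|/(n\theta^r)$. Then $\mathbb EY=1$ and $\operatorname{Var}Y\le1/(n\theta^r)=r^{-2s}$. Since $\|F(X_r)-F(z)\|_1\le16$, inequality (A.1) gives
$$\frac1n\sum_m\mathbb E\big[\|F(X_r)-F(z)\|_1\ \big|\ m\in S_r\big]=\mathbb E\big[Y\|F(X_r)-F(z)\|_1\big]\le C_sr^{1-s}+16r^{-s}.$$
Combine this with (A.2) and the triangle inequality. ∎

*Proof of Theorem 3.1.* Let $\omega(r)$ be the supremum of $\mathbb E\|F(z+h)-F(z)\|_1$ over all $z$ and all $h$ allowed in the theorem. Note that $\alpha(r)=n(r)^{-2}$ and $n(2r)\le n(r)^4$.

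Take $n=n(r)$ independent copies $h_1,\dots,h_n$ of $h$. Let $U$ be the set of coordinates at which at most eight copies are nonzero. Then $\sum_m|h_m\mathbf 1_U|\le16$. By Lemma A.2 and exchangeability,
$$\mathbb E\|F(z+h_1\mathbf 1_U)-F(z)\|_1\le C_sr^{1-s}.$$

Now condition on $h_1$. The point $z+h_1\mathbf 1_U$ is obtained from the fixed point $z+h_1$ by adding $-h_1\mathbf 1_{U^c}$. This perturbation is nonzero at a coordinate $i$ only if at least eight of the other copies are nonzero there. That event has probability at most
$$(n\alpha(r))^8=n^{-8}\le\alpha(2r).$$
Consequently $\omega(r)\le C_sr^{1-s}+\omega(2r)$.

Lipschitz continuity gives $\omega(r)\le2d\,\alpha(r)$, which tends to $0$ as $r\to\infty$. Iterating the recursion, we obtain $\omega(r)\le C_s\sum_{k\ge0}(2^kr)^{1-s}\le2C_sr^{1-s}$. ∎

### A.2 Proof of Lemma 3.4

The first claim follows by induction on $|J|$. It holds by construction in step 1, and by the inductive hypothesis in step 2. In step 5, the attempt with $e=R$ has failed, and its extra constraint holds on all of $[-1,1]^d\supseteq\mathcal C$.

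For the second claim, consider the start of attempt $e$ in step 4. Every point of $W\cap\mathcal C$ then has $\|y\|_\mu^2\ge(e-1)/R$. This is trivial for $e=1$, and otherwise it follows from the failure of attempt $e-1$.

The set $\mathcal C$ only shrinks, so $y$ and $y'$ both belong to $W'\cap\mathcal C$ at the start of the attempt. By convexity, so does their midpoint. Hence
$$\|y-y'\|_\mu^2=2\|y\|_\mu^2+2\|y'\|_\mu^2-4\Big\|\frac{y+y'}2\Big\|_\mu^2\le\frac4R.$$
Step 3 averages at most $T^2$ vectors, so $\nu\le T^2\mu$. The choice of $R$ now gives (3.2). ∎

### A.3 Proof of Lemma 3.5

Write $G(z)=F(z-v)$ and $\tilde y_c=y_c^n$ for $c\in K$. Note that $v\in\mathcal S_c$ for every $c\in K$.

*Damping barely changes $G$.* Fix $c\in K$ and $l<n$. If $\bar I_l(c)$ lies left of $c$, then $y_c^{l+1}=y_c^l$. Otherwise, put $J^+=\bar I_l(c)$. The step $y_c^{l+1}-y_c^l$ is supported on $Z(J^+)$, and its entries have size at most $\tau$.

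The surviving call for $I_{l+1}(c)$ averaged $\nu=\mu[\nabla G(y_c^l)]$ in step 3. At each coordinate of $Z(J^+)$, some iterate in $J^+$ differs from the first iterate in $J^+$ by more than $\delta/2$. By (3.2),
$$\nu(Z(J^+))\le T\cdot\frac4{\delta^2}\cdot\frac{\tau^2\delta^2}{16T}=\frac{\tau^2}4.$$
Lemma 2.3 and Assumption 2 with $k=2$ give
$$\|G(y_c^{l+1})-G(y_c^l)\|_1\le2\tau\sqrt{\nu(Z(J^+))}+\frac{\tau^2}2\le\frac32\tau^2.$$
Summing over $l<n\le2M$,
$$\|G(\tilde y_c)-G(y_c)\|_1\le3M\tau^2\le3\delta.\tag{A.3}$$

*A hybrid of two damped iterates.* Given $j,c,c'$, let $c^-<c^+$ be the two indices in order. Put
$$J=I_{j+1}(c),\qquad J^+=I_j(c^+),\qquad\Delta=\tilde y_{c^+}-\tilde y_{c^-},$$
and define
$$h(c^-,c^+)=\Delta\,\mathbf 1_{Z(J^+)},\qquad h(c^+,c^-)=-\Delta\,\mathbf 1_{Z(J)\setminus Z(J^+)}.$$
Both vectors have norm at most $2$.

A coordinate $i\notin Z(J)$ moves in no subinterval of $J$. The indices $c^-$ and $c^+$ have the same siblings above level $j$, so their damping factors at $i$ are equal. Hence $|\Delta_i|\le\delta$, and therefore
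$$\big\|(\tilde y_c+h(c,c'))-(\tilde y_{c'}+h(c',c))\big\|_\infty\le\delta.\tag{A.4}$$

*The perturbations are sparse.* Fix $c$ and a coordinate $i$. We count the levels $j$ at which $h(c,c')_i$ can be nonzero.

- If $\bar I_j(c)$ lies left of $c$, this requires $i\in Z(I_{j+1}(c))\setminus Z(I_j(c))$. The sets $Z(I_j(c))$ increase with $j$, so at most one level qualifies.
- If $\bar I_j(c)$ lies right of $c$, it requires $i\in Z(\bar I_j(c))$. Suppose that at least $1/\tau$ levels strictly between $j$ and $n$ also have a right sibling in which $i$ moves. These siblings are shared by $c$ and $c'$. By (3.1), both damped iterates vanish at $i$, so $\Delta_i=0$. Thus at most $1/\tau$ levels qualify.

Since $j$ is uniform on $M$ levels and independent of $c$,
$$\Pr[h(c,c')_i\ne0\mid c]\le\frac{1+1/\tau}M\le\alpha(r).$$
Theorem 3.1, applied to $G$ at $\tilde y_c$, gives
$$\mathbb E\|G(\tilde y_c+h(c,c'))-G(\tilde y_c)\|_1\le A_sr^{1-s}\le\delta.$$
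The pair $(c,c')$ is exchangeable, so the same bound holds with the two indices swapped. With (A.4), this yields $\mathbb E\|G(\tilde y_c)-G(\tilde y_{c'})\|_1\le3\delta$. Adding (A.3) for $c$ and for $c'$ gives $9\delta$. ∎

## B Proofs for the Lower Bounds

In this appendix $T$ denotes the length of the hard chain.

### B.1 From selectors to hard operators

For $u\in[0,1]^{T-1}$, set $u_0=1$ and $u_T=0$. A *selector* is a map $w$ from $[0,1]^{T-1}$ to probability vectors on $\{1,\dots,T\}$ such that
$$w_i(u)>0\quad\Longrightarrow\quad u_i<1\ \text{ and }\ \max_{l\ge i-1}u_l>0.\tag{B.1}$$

Divide $d=(T-1)b$ coordinates into blocks $B_1,\dots,B_{T-1}$ of size $b=\lceil32\ln(4T^2)\rceil$. Draw $z^*$ uniformly from $\{\pm1\}^d$. Fix a smooth function $\sigma:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Define
$$a_i(z)=\frac1b\sum_{l\in B_i}z_l^*\tanh z_l,\qquad u_i(z)=\sigma(a_i(z)),\qquad G_i(z)=\frac1b(\tanh z-\tanh z^*)\mathbf 1_{B_i},$$
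$$H(z)=\sum_{i<T}w_i(u(z))\,G_i(z).$$
Then $H(z^*)=0$. Since $\tanh$ is increasing, $\langle H(z),z-z^*\rangle\ge0$ for all $z$. So every positive multiple of $H$ satisfies Assumption 1 with $\rho=0$ and $D=1$.

**Lemma B.1.** For any selector, a randomized algorithm making at most $T-2$ queries to a local oracle for $H$ outputs, with probability at least $3/4$, a point with $\|H\|_1>1/4$.

*Proof.* Fix the algorithm's random bits, and count its output as one more query. Let $H^{(t)}$ be obtained from $H$ by replacing $u_l$ with $0$ for all $l\ge t$. By (B.1), only weights $w_i$ with $i\le t$ can then be positive. So $H^{(t)}$ depends only on the first $t$ blocks of $z^*$.

Consider the simulated run in which query $z_t$ is answered using $H^{(t)}$. In this run, $z_t$ is independent of the blocks $l\ge t$. Hoeffding's inequality gives $\Pr[a_l(z_t)\ge1/4]\le e^{-b/32}$ for each such $l$. By a union bound, with probability at least $3/4$ we have $a_l(z_t)<1/4$ for all $t\le l\le T-1$.

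On this event, $H=H^{(t)}$ near $z_t$ for every $t\le T-1$. The simulated run is therefore the real one, and $w_T(u(z_t))=0$. Whenever $w_i(u(z_t))>0$, condition (B.1) gives $a_i(z_t)<1/2$, and hence
$$\|G_i(z_t)\|_1\ge-\langle G_i(z_t),z^*\rangle=\tanh1-a_i(z_t)>\tfrac14.$$
The blocks are disjoint, so $\|H(z_t)\|_1=\sum_iw_i\|G_i(z_t)\|_1>1/4$. ∎

### B.2 Proof of Theorem 4.1

Let $T=2^k$ with $k\ge3$, and let $\beta=\ln k$. Choose smooth functions $\chi,\phi:\mathbb R\to[0,1]$ as follows. The function $\chi$ is supported in $(0,1)$ and equals $1$ on $[1/4,3/4]$. The function $\phi$ vanishes near $1/2$ and equals $1$ outside $(1/4,3/4)$.

Put $\psi=\chi e^{-\beta\phi}$. Then $\psi=1$ near $1/2$. Also $\psi=e^{-\beta\phi}$ on $[1/4,3/4]$ and $\psi=\chi/k$ elsewhere, so
$$|\psi^{(m)}|\le C_s\beta^m(\psi+1/k)\qquad(1\le m\le s).\tag{B.2}$$

*The selector.* Let $w(u)$ be the law of the output of the following search, started on $[0,T]$.

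- On an interval $[i-1,i]$, output $i$.
- On a longer interval with midpoint $p$, output $p$ with probability $\psi(u_p)$. Otherwise continue on the right half if $u_p>1/2$, and on the left half if $u_p<1/2$.

An output midpoint has $0<u_p<1$. A final interval $[i-1,i]$ has $u_{i-1}>1/2>u_i$. So (B.1) holds.

*Its derivatives.* Fix $u$, and follow its search path up to the final interval or the first midpoint with $u_p=1/2$. Near $u$, the map $w$ is the law of the first success in a fixed sequence of at most $k$ independent trials, with a fixed output if all trials fail. The success probabilities $\psi_1,\psi_2,\dots$ are values of $\psi$ at distinct coordinates. In particular, $w$ is $C^\infty$.

This law is multilinear in the $\psi_l$. For a nonempty set $S$ of trials, its mixed derivative in $(\psi_l)_{l\in S}$ is an alternating sum over the $2^{|S|}$ ways of fixing those trials. If a trial outside $S$ succeeds before trial $\max S$, the output does not depend on trial $\max S$, and such contributions cancel. The mixed derivative therefore has $\ell_1$ norm at most $2^{|S|}\pi_S$, where
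$$\pi_S=\prod_{l<\max S,\ l\notin S}(1-\psi_l).$$

For every $l_0$, we have $\sum_{l>l_0}(\psi_l+1/k)\prod_{l_0<l'<l}(1-\psi_{l'})\le2$. Summing over the elements of $S$ from last to first gives
$$\sum_{|S|=q}\pi_S\prod_{l\in S}(\psi_l+1/k)\le2^q.$$
By the chain rule and (B.2), for $1\le m\le s$ the $m$th derivative of $w$ has norm at most $C_s\beta^m$ as a multilinear map from $\ell_\infty$ to $\ell_1$.

*Scaling.* The derivatives of orders $0,\dots,s$ of $u:\ell_\infty\to\ell_\infty$ and of each $G_i:\ell_\infty\to\ell_1$ are bounded by $C_s$. Hence there is a constant $C_s'$ such that the derivatives of $H$ of orders $1,\dots,s$ are bounded by $C_s'\beta^s$. The operator $F=H/(C_s'\beta^s)$ then satisfies Assumption 2 with $L=D=1$.

Take the largest $k$ with $4C_s'(\ln k)^s\le\kappa$. Lemma B.1 gives the theorem with $N=2^k-2$. For large $\kappa$, this is at least $\exp\exp(c_s\kappa^{1/s})$. ∎

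### B.3 Proof of Proposition 4.2

Let $T_0=4$ and $T_{l+1}=2^{T_l-1}$, so that $T_l\ge\operatorname{tow}(l)+3$. We construct maps $P_l$ that send each sequence $1=x_0\ge\dots\ge x_{T_l}=0$ to a distribution on $\{i:x_{i-1}>0,\ x_i<1\}$. Their Lipschitz constants from $\ell_\infty$ to $\ell_1$ will be $\Lambda_l=O(4^l)$.

Let $\lambda_i=x_{i-1}-x_i$, which is a probability vector. Take $P_0(x)=\lambda$.

To define $P_{l+1}$, put $m=T_l-1$. For $0\le n\le m$, let $U_n$ be the largest $\lambda$-mass of a dyadic interval of length $2^{m-n}$ in $\{1,\dots,2^m\}$. Put $U_{m+1}=0$. Clip the numbers $2U_n-1/2$ to $[0,1]$. This gives a nonincreasing sequence $x'$ from $1$ to $0$, which is a $4$-Lipschitz function of $x$. Draw $n$ from $P_l(x')$, so that $U_{n-1}>1/4$ and $U_n<3/4$.

Some dyadic interval $I$ of length $2^{m-\min(n,m)}$ has an endpoint $i$ with
$$\min\{\lambda(I),\,x_{i-1},\,1-x_i\}>1/8.$$
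If $n=m+1$, take a singleton of mass greater than $1/4$. Otherwise, take the heavier half of an interval attaining $U_{n-1}$. Its mass lies between $1/8$ and $3/4$, so mass greater than $1/8$ lies on one side of it. Take its endpoint on that side.

Give each pair $(I,i)$ of an interval of this length and an endpoint the weight $(\min\{\lambda(I),x_{i-1},1-x_i\}-1/16)_+$. Divide by the larger of $1/16$ and the total weight. At most $32$ weights are nonzero, so for each fixed $n$ the result is $O(1)$-Lipschitz in $x$. For every $n$ that can be drawn, it is a probability distribution. Let $P_{l+1}(x)$ be the resulting law of $i$. Then $\Lambda_{l+1}\le4\Lambda_l+O(1)$.

Finally, set $x_i=\max_{i'\ge i}u_{i'}$ and $w(u)=P_l(x)$. This is a selector, and the corresponding operator $H$ is $O(4^l)$-Lipschitz. Rescale $H$ to be $1$-Lipschitz, and apply Lemma B.1 with $l=\lfloor\frac12\log_2\kappa-C\rfloor$. ∎
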